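# A Short Consistency Proof for Learning Gaussian Polytrees with Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Tramontano, Waldmann, Drton and Duarte that an interventional Chow–Liu algorithm recovers the skeleton of a linear Gaussian polytree on $p$ nodes from $n$ samples when $\log p=o(n)$. A sample correlation lies between two regression slopes, and each slope is conditionally normal. This gives a tail bound that is geometric in the sample size and can be averaged exactly over the random sizes of the datasets. The proof uses no external concentration result and covers all three aggregation functions proposed for the algorithm. It also gives an explicit finite-sample bound to replace the original one, which we show to be incorrect. The same tail bound yields the consistency of BIC-based edge orientation in fixed dimension.

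## 1 Introduction

Guarantees for learning Gaussian trees usually combine a gap between population correlations with a concentration inequality for sample correlations. The gap is elementary, and most of the work lies in the inequality. Interventional data add a second task, because the number of samples from each experiment may be random.

Tramontano, Waldmann, Drton and Duarte [1] learn a polytree from such data by aggregating correlations across experiments. Their main guarantee is the high-dimensional consistency of the estimated skeleton [1, Prop. A.3]. Its proof imports an inequality derived from the exact density of the sample correlation. It then treats very small datasets separately, truncates the remaining sample sizes, and applies two binomial Chernoff bounds.

We replace these steps by one observation: the sample correlation $r$ of two vectors $x,y$ lies between $r\|y\|/\|x\|$ and $r\|x\|/\|y\|$, which are the two least squares slopes. What remains is a one-dimensional Gaussian integral and the binomial theorem. Section 4 contains the whole proof, under the assumptions of [1]. Section 5, which the main theorem does not need, treats edge orientation.

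The finite-sample inequality [1, Prop. A.2], from which the theorem was originally deduced, is false as stated (Appendix A). Theorem 4.3 supplies a valid one. All references to [1] are to its arXiv version.

## 2 Related work

Rebane and Pearl [2] applied the Chow–Liu algorithm [3] to polytrees. For linear models, the population gap follows from Wright's path rule [4], and an edge exchange turns it into exact recovery; see Lou, Hu and Li [5] and Tramontano, Monod and Drton [6]. This deterministic part of our argument is standard, and we prove it only to be self-contained.

Two routes to the probabilistic part are in use. The first, taken in [1] and invoked in [5], is Lemma 1 of Kalisch and Bühlmann [7]. It rests on Hotelling's analysis of the density of the sample correlation [8], followed by estimates of the resulting integral. The second, taken in [6], proves concentration for sample variances and covariances and then transfers it to their ratio by a perturbation lemma [9, Lemma 7]. That route also applies beyond the Gaussian case. Our proof needs no density formula, no deviation bound for variances or covariances, and no perturbation lemma.

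Among more recent papers, Salnikov [10] derives approximate sub-Gaussian bounds for the sample correlation from series for its moments. Wang et al. [11] obtain optimal sample complexities for Gaussian trees and polytrees from observational data. Gayen, Kale and Sen [12] use regression to test mutual information in an analysis of the Chow–Liu algorithm.

That the correlation is the signed geometric mean of the two slopes is classical [13]. Our contribution is to use this fact to obtain the tail bound. We are not aware of an earlier proof along these lines.

## 3 Preliminaries

### 3.1 Graphs and Linear Models

A *polytree* $G=(V,E)$ is a directed graph whose skeleton $\mathcal S$, the underlying undirected graph, is a tree. Let $p=|V|\ge2$. An inner node of a path is a *collider* if both adjacent edges of the path point to it.

Let $\mathcal I$ be a finite collection of intervention targets $I\subseteq V$. In setting $I$,
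$$
X_v=\sum_{u\in\operatorname{pa}(v)}\lambda^I_{uv}X_u+\varepsilon_v,\qquad v\in V,
$$
with independent errors $\varepsilon_v\sim\mathcal N(0,\omega_v^I)$, $\omega^I_v>0$. The parameters of the equation for $v$ agree in all settings with $v\notin I$. Each $X_v$ is a linear combination of the errors at $v$ and its ancestors. For a pair $f=\{u,v\}$, we write $\rho^I_f=\rho^I_{uv}$ for the correlation of $X_u$ and $X_v$ in setting $I$.

### 3.2 Sample Correlations

For nonzero $x,y\in\mathbb R^m$, put
$$
r(x,y)=\frac{\langle x,y\rangle}{\|x\|\|y\|}.
$$
Section 4 allows the data to be centered first. Centering projects onto the orthogonal complement of $(1,\dots,1)$. In an orthonormal basis of that space, $m$ independent Gaussian pairs become $m-1$ independent pairs with the same covariance. Thus centering only replaces $m$ by $m-1$. An undefined sample correlation is set to zero.

### 3.3 Assumptions

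a) Each of $n$ independent observations is drawn from setting $I$ with probability $w_I>0$, and its setting is recorded. Dataset $I$ has size $n_I\sim\operatorname{Bin}(n,w_I)$ and sample correlations $\hat\rho^I_f$.

b) The smallest and largest values of $|\rho^I_e|$ over the edges $e\in\mathcal S$ satisfy $0<\rho^I_m\le\rho^I_M<1$. We put
$$
\gamma_I=\rho^I_m(1-\rho^I_M)/2\le 1/8 .
$$

c) The estimate $\hat{\mathcal S}_n$ is any maximum weight spanning tree of the complete graph on $V$, with weights $W(f)=a\big((|\hat\rho^I_f|)_{I\in\mathcal I}\big)$. The function $a$ may depend on the $n_I$. On $[0,1)^{\mathcal I}$, it increases strictly when all its arguments increase strictly.

The theorem in [1] concerns the weighted mean $a(x)=\sum_I (n_I/n)x_I$. Condition c) also holds for the other two proposals of [1], the weighted median and $-\sum_I(n_I/2)\log(1-x_I^2)$.

## 4 Consistency of Skeleton Recovery

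**Lemma 4.1.** *Let $(x_i,y_i)$, $1\le i\le m$, be independent copies of a mean zero Gaussian pair with correlation $\rho\in(-1,1)$. For all $m\ge1$ and $t>0$,*
$$
\mathbb P\Big(|r(x,y)-\rho|\ge t\sqrt{1-\rho^2}\Big)\le 2(1+t^2)^{-m/2}.
$$

*Proof.* Since $r=r(x,y)$ is scale invariant, we may take both variances to be one. The slopes
$$
b=\frac{\langle x,y\rangle}{\|x\|^2}=r\,\frac{\|y\|}{\|x\|},\qquad
b'=\frac{\langle x,y\rangle}{\|y\|^2}=r\,\frac{\|x\|}{\|y\|}
$$
have the same distribution, and $r$ lies between them. Hence $|r-\rho|\le\max(|b-\rho|,|b'-\rho|)$. Given $x$, the vector $y$ is normal with mean $\rho x$ and covariance $(1-\rho^2)\mathrm{Id}$, so $b-\rho$ is $\mathcal N\big(0,(1-\rho^2)/\|x\|^2\big)$. A standard normal $N$ satisfies $\mathbb P(|N|\ge s)\le e^{-s^2/2}$ for $s\ge0$. The probability in question is therefore at most
$$
2\,\mathbb E\,e^{-t^2\|x\|^2/2}=2\big(\mathbb E\,e^{-t^2N^2/2}\big)^m=2(1+t^2)^{-m/2}.\qquad\square
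$$

The next lemma is Wright's rule for a polytree.

**Lemma 4.2.** *In each setting, $\rho_{uv}$ is zero if the path from $u$ to $v$ has a collider. Otherwise it is the product of the edge correlations along that path.*

*Proof.* We use induction on the length of the path, the case $u=v$ being trivial. By acyclicity, we may assume that $v$ is not an ancestor of $u$. Let $z$ be the neighbor of $v$ on the path. Deleting $\{z,v\}$ leaves two components, $A\ni u,z$ and $B\ni v$.

If $z\to v$, then $X_u$ and $X_z$ involve only errors in $A$, while $X_v-\lambda_{zv}X_z$ involves only errors in $B$. So $\operatorname{Cov}(X_u,X_v)=\lambda_{zv}\operatorname{Cov}(X_u,X_z)$ and $\operatorname{Cov}(X_z,X_v)=\lambda_{zv}\operatorname{Var}X_z$. This gives $\rho_{uv}=\rho_{uz}\rho_{zv}$, and $z$ is not a collider.

If $v\to z$, the path has a collider, since $v$ is not an ancestor of $u$. For the same reason $X_u$ involves only errors in $A$. As $X_v$ involves only errors in $B$, we get $\rho_{uv}=0$. $\square$

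**Theorem 4.3.** *Assume a)–c), and let $q_I=(1+\gamma_I^2)^{-1/2}$. For every $n\ge1$,*
$$
\mathbb P(\hat{\mathcal S}_n\ne\mathcal S)\;\le\;2p^2\sum_{I\in\mathcal I}(1-w_I+w_Iq_I)^n\;\le\;2p^2\sum_{I\in\mathcal I}e^{-nw_I\gamma_I^2/3}.\tag{1}
$$
*In particular, if $|\mathcal I|$ is fixed, all $\gamma_I$ and $w_I$ are bounded below by positive constants, and $\log p=o(n)$, then $\mathbb P(\hat{\mathcal S}_n\ne\mathcal S)\to0$.*

*Proof.* Suppose first that
$$
|\hat\rho^I_f-\rho^I_f|<\gamma_I\quad\text{for all pairs } f \text{ and all } I.\tag{2}
$$
Then all $|\hat\rho_f^I|<\rho^I_M+\gamma_I<1$. Let $f\notin\mathcal S$, and let $e$ be any edge on the path in $\mathcal S$ between the ends of $f$. That path has at least two edges, so Lemma 4.2 gives
$$
|\rho^I_e|-|\rho^I_f|\ge(1-\rho^I_M)|\rho^I_e|\ge2\gamma_I .
$$
By (2), $|\hat\rho^I_e|>|\hat\rho^I_f|$ for every $I$, so $W(e)>W(f)$. If $f$ belonged to $\hat{\mathcal S}_n$, one such $e$ would join the two components of $\hat{\mathcal S}_n-f$ and give a heavier spanning tree. Hence (2) implies $\hat{\mathcal S}_n=\mathcal S$.

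Now condition on the settings of the observations and apply Lemma 4.1 with $t=\gamma_I$. For given $f$ and $I$, the inequality in (2) fails with conditional probability at most $2q_I^{n_I-1}\le4q_I^{n_I}$. This allows for centering, and is trivially true when $n_I\le1$. By the binomial theorem,
$$
\mathbb E\,q_I^{n_I}=(1-w_I+w_Iq_I)^n\le e^{-nw_I(1-q_I)} .
$$
Summing over $I$ and the $\binom p2$ pairs proves (1), because $1-q_I\ge\gamma_I^2/2-3\gamma_I^4/8\ge\gamma_I^2/3$. $\square$

The last assertion of Theorem 4.3 contains [1, Prop. A.3], so the proof of the main theorem is complete.

**Remark 4.1.** Avoiding the exact density costs nothing in the exponent. The inequality from [7] used in [1] decays by the factor $(4-\gamma_I^2)/(4+\gamma_I^2)$ per observation. In the proof above, use instead the tolerance $t\sqrt{1-\rho^2}$ of Lemma 4.1 with $t=\gamma_I/\sqrt{1-\gamma_I^2}$. Since $|\rho^I_e|\ge2\gamma_I$, the errors at $e$ and $f$ still add up to less than
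$$
t\sqrt{1-4\gamma_I^2}+t\le2t(1-\gamma_I^2)\le2\gamma_I .
$$
So the first bound in (1) also holds with $q_I=\sqrt{1-\gamma_I^2}$, which is at most $1-\gamma_I^2/2\le(4-\gamma_I^2)/(4+\gamma_I^2)$.

## 5 Consistency of Edge Orientation

As in [1], we now fix the distribution, assume $\emptyset\in\mathcal I$, and use mean zero likelihoods. Assumptions a)–c) remain in force. Let $x^I_v\in\mathbb R^{n_I}$ be the observations of $X_v$ in setting $I$.

All decisions will be expressed through $T(x,y)=-m\log(1-r(x,y)^2)$ for $x,y\in\mathbb R^m$. For a Gaussian sample with $\rho=0$, Lemma 4.1 gives
$$
\mathbb P(mr^2\ge s)\le2(1+s/m)^{-m/2}\le2(1+s)^{-1/2}.
$$
Together with the law of large numbers, this shows that as $m\to\infty$,
$$
T=O_P(1)\ \text{ if }\rho=0,\qquad T/m\xrightarrow{P}-\log(1-\rho^2)>0\ \text{ if }\rho\ne0.\tag{3}
$$
If $b$ is the least squares slope of $y$ on $x$, Pythagoras' theorem gives
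$$
T(x,y-\lambda x)=m\log\frac{\|y-\lambda x\|^2}{\|y-bx\|^2}=m\log\Big(1+\frac{(\lambda-b)^2\|x\|^2}{\|y-bx\|^2}\Big).\tag{4}
$$

### 5.1 Single Edge BIC Score

The relaxed model of [1] for $u\to v$ lets $(X_u,X_v)$ have any mean zero normal law in each setting, subject to one constraint: the slope of $X_v$ on $X_u$ is the same for all $I\not\ni v$. Its dimension is $2|\mathcal I|+1+k_v$, where $k_v$ counts the targets containing $v$. Its score $l_{u\to v}$ is minus the maximized log-likelihood plus $\frac12\log n$ times the dimension. The direction with the smaller score is selected.

Call an edge *separated* if some target contains exactly one of its ends. For an edge $u\to v$, let $\kappa^I=\operatorname{Cov}^I(X_u,X_v)/\operatorname{Var}^I(X_v)$ be the reverse slope. We need one further assumption.

d) For each edge $u\to v$, if there are targets $I$ with $I\cap\{u,v\}=\{v\}$, then $\kappa^I\ne\kappa^\emptyset$ for at least one of them.

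This holds generically. Varying $\omega^I_v$ changes the denominator of $\kappa^I$, but neither its nonzero numerator nor $\kappa^\emptyset$. With the other parameters fixed, at most one value of $\omega_v^I$ gives equality.

**Proposition 5.1.** *Under d), every separated edge $u\to v$ satisfies $\mathbb P(l_{u\to v}<l_{v\to u})\to1$.*

*Proof.* Both models lie in the same unconstrained model. Maximizing over the variances and using (4), we find that twice the loss in log-likelihood due to the constraint is
$$
D_{u\to v}=\inf_\lambda\sum_{I\not\ni v}T(x^I_u,\,x^I_v-\lambda x^I_u)\ge0 .
$$
Consequently,
$$
2(l_{v\to u}-l_{u\to v})=D_{v\to u}-D_{u\to v}+(k_u-k_v)\log n.\tag{5}
$$
For $I\not\ni v$, the variables $X_u$ and $X_v-\lambda^\emptyset_{uv}X_u$ are independent, as in the proof of Lemma 4.2. So $D_{u\to v}=O_P(1)$ by (3).

If no target contains $v$ without $u$, then $k_u>k_v$, and (5) tends to infinity in probability.

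Otherwise take $I$ as in d). Both $I$ and $\emptyset$ occur in the sum defining $D_{v\to u}$. Every $\lambda$ is at distance at least $|\hat\kappa^I-\hat\kappa^\emptyset|/2$ from one of their sample slopes $\hat\kappa^I,\hat\kappa^\emptyset$, and this quantity has a positive limit. In both settings, $m/n$ and the ratio $\|x\|^2/\|y-bx\|^2$ in (4) also have positive limits. Hence, for some $c>0$, we have $D_{v\to u}\ge cn$ with probability tending to one. Again (5) tends to infinity. $\square$

**Remark 5.1.** This is [1, Prop. A.4] for the edges treated in its proof. The division into two cases comes from [1], although their roles are interchanged there. Edges that are identifiable only through a collider need a different test. Indeed, if no target contains $u$ or $v$ and the pair has the same law in all settings, then by symmetry the score strictly prefers the true direction with probability at most $1/2$.

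### 5.2 Complete Orientation Procedure

Procedure P.2 of [1], with BIC scores and the simple collider search, applies three rules to $\hat{\mathcal S}_n$.

1. Orient each separated edge by its score.
2. Declare $u-v-z$ a collider if $\sum_I T(x^I_u,x^I_z)<|\mathcal I|\log n$.
3. Whenever $u\to v-z$ is not declared a collider, orient $v\to z$.

The target is the $\mathcal I$-CPDAG, in which an edge is directed exactly when all DAGs that are $\mathcal I$-Markov equivalent to $G$ agree on it. By [14, Thm. 3.9], two DAGs are equivalent if and only if they have the same skeleton and unshielded colliders after adding, for each nonempty $I$, a new node with arrows to the members of $I$. For a polytree, this means the same skeleton, the same colliders, and the same directions on separated edges.

**Proposition 5.2.** *Under a)–d), the procedure returns the $\mathcal I$-CPDAG of $G$ with probability tending to one.*

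*Proof.* By Lemma 4.2, a triple $u-v-z$ has $\rho^I_{uz}=0$ for all $I$ if it is a collider, and $\rho^I_{uz}\ne0$ for all $I$ otherwise. By Theorem 4.3, Proposition 5.1 and (3), the skeleton and the finitely many decisions in rules 1 and 2 are all correct with probability tending to one. On this event, every direction assigned is shared by all equivalent DAGs.

Suppose an edge $u\to v$ is left undirected. Then $v$ has no other parent by rule 2, and any edge into $u$ is also left undirected by rule 3. Iterating gives a directed path from a parentless node to $v$. It has no separated edge, and each of its nodes has at most one parent. Reversing this path neither creates nor destroys a collider, so it gives an equivalent DAG containing $v\to u$. $\square$

## 6 Conclusion

Placing the sample correlation between two slopes reduces high-dimensional skeleton recovery to a normal tail bound, a Gaussian integral and the binomial theorem. Two topics are not covered here.

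*Other orientation guarantees:* Section 5, like its counterpart in [1], assumes fixed dimension. We have not analyzed the F-test or the other likelihood variants proposed there.

*Non-Gaussian errors:* The comparison with the slopes is deterministic. Any tail bound for the two standardized slopes would therefore transfer to the correlation.

## Appendix A. Notes on the Original Finite-Sample Bound

Let $\beta_I=\log\frac{4-\gamma_I^2}{4+\gamma_I^2}$. Proposition A.2 of [1] asserts that $\mathbb P(\hat{\mathcal S}_n\ne\mathcal S)$ is at most
$$
C_1\binom p2(n-2)\bigg[e^{-n}+\sum_I e^{-\left(1-\frac{4-n/\beta_I}{nw_I}\right)^2\frac{nw_I}2}+\sum_I e^{-\left(1-\frac4{nw_I}\right)^2\frac{nw_I}2}\bigg].\tag{6}
$$
Its proof applies a lower-tail Chernoff bound to $n_I$ at the threshold $4+n/|\beta_I|$, which exceeds the mean $nw_I$. Le Cam's two-point argument [15] shows that the statement itself fails.

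**Proposition A.1.** *The bound (6) does not hold in general, even if $C_1$ may depend on the distribution.*

*Proof.* Take $p=3$ and $\mathcal I=\{\emptyset\}$. Since $-1/2<\beta_\emptyset<0$, expression (6) is $O(ne^{-n/2})$.

Consider the chains $1\to2\to3$ and $1\to3\to2$, each with unit variances and successive edge correlations $\theta$ and $2\theta$. Let $g,h$ be their densities. Both tend to the standard normal density as $\theta\to0$, so we can fix $\theta>0$ such that $\alpha=\int\sqrt{gh}>e^{-1/8}$.

The two skeletons differ. For any estimator, the two error probabilities therefore sum to at least
$$
\int\min(g^{\otimes n},h^{\otimes n})\ge\tfrac12\alpha^{2n}\ge\tfrac12e^{-n/4}.
$$
The first inequality is Cauchy–Schwarz, together with $\int\max(g^{\otimes n},h^{\otimes n})\le2$. The two error probabilities thus cannot both be $O(ne^{-n/2})$. $\square$
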